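# FINITELY ADDITIVE PRICING OF CONTINUOUS CLAIMS IN DISCRETE TIME: A CHARACTERIZATION OF ELLIPSOIDS AND A SHARP VOLATILITY MARKUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Korf showed that the price charged by a writer who uses bounded strategies is attained by a finitely additive martingale measure. We ask when this is the *fair* price, the supremum over countably additive equivalent martingale measures. Fix a bounded, centered, atomless, full-dimensional law for i.i.d. innovations, and consider all finite-horizon models whose volatility matrix and payoff are continuous in the price history. With at least three assets and three noise factors, the two prices agree in all these models if and only if the convex hull of the innovations' support is an ellipsoid centered at the origin. Otherwise there are models with polynomial volatility in which an at-the-money call on a stock of price 1 has fair price arbitrarily near 0 and finitely additive price arbitrarily near 1. For convex supports we find the least factor $\kappa\ge1$ such that, in every model, the fair price at $\kappa$ times the volatility covers the finitely additive price. For symmetric convex supports and $J\ge2$ assets this factor is at most $2-2/J$, with equality for $J$ independent uniform factors.

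**Keywords:** superhedging, finitely additive measures, bounded strategies, degenerate volatility, ellipsoids, projection constants

**AMS Classification:** 91G20, 90C15, 52A21, 46C15

## 1. Introduction

The work of Harrison and Kreps [5] made it standard to price a contingent claim by its expectation under a martingale measure. An incomplete market has many such measures. The writer's fair price, the least capital from which the claim can be covered, is then the supremum of these expectations [3], and the supremum is usually not attained.

King and Korf [7] obtained attainment by posing the writer's problem as a stochastic program over essentially bounded strategies. Its dual lives in $(L^\infty)^*$ and has a solution, a finitely additive martingale measure. One would like to conclude that finite additivity turns the classical supremum into a maximum. That stronger conclusion requires the restriction to bounded strategies to leave the price unchanged.

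This question is tied to the continuity of the Bellman functions for superhedging. Smirnov [12] proves continuity under a robust no-arbitrage condition, which in unconstrained markets excludes degenerate sets of price increments. Carassus, Obłój and Wiesel [2] compute the Bellman functions as iterated concave envelopes. Proposition 3.5 of their arXiv version asserts continuity for continuously varying compact supports under no-arbitrage alone; Example 5.4 below shows that a further hypothesis is needed. In martingale transport, Brückerhoff and Juillet [13] found instability in dimensions two and higher. Mattesini and Wiesel [10] recently restored stability under density and nondegeneracy assumptions, and showed how martingale constraints disappear when a support flattens. Our counterexamples use the same mechanism.

These positive results exclude degeneracy. A volatility matrix approaches degeneracy, however, whenever a factor variance approaches zero or a correlation approaches one. Our aim is to allow arbitrary degeneracy and find the noise laws for which the theorem of [7] still yields the fair price.

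We treat bounded, centered, atomless, full-dimensional i.i.d. innovations, with continuous volatilities and payoffs. Given at least three assets and three factors, the two prices agree in every model exactly when the convex hull of the support is a centered ellipsoid. The same condition characterizes continuity of the Bellman functions in every model. So noise that is uniform on a ball is always priced fairly, while independent uniform factors are not. For convex supports we also measure the discrepancy exactly, as a markup of the volatility.

The geometry comes from theorems of Kakutani [6] and Bohnenblust [1] on projections in normed spaces. A relative of our result is the theorem of Klee [8] and Garkavi, which characterizes inner product spaces by the location of Chebyshev centers. The link to hedging is a recentering lemma. It removes the mean $b$ of a random vector at transport cost exactly $|b|$, however thin the set of possible values is.

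Section 2 introduces the models and the two prices. Section 3 defines the markup constant, proves the recentering lemma, and determines when the constant equals one. In Section 4 recentering is used to construct bounded hedges. Section 5 contains the matching lower bounds, and Section 6 assembles the pricing theorems.

## 2. The Writer's Two Prices

Throughout, $\xi$ is a bounded random vector in $\mathbb R^m$ with mean zero, whose law has no atoms and is not carried by a hyperplane. Let $S$ be its support and $B:=\operatorname{conv}S$, so that $0\in\operatorname{int}B$. The *innovations* $\xi_1,\xi_2,\dots$ are independent copies of $\xi$ on $(\Xi,\mathcal F,P)$, and $\{\mathcal F_t\}$ is the completed filtration they generate. There are $J$ risky assets and a numeraire of constant price one. We put $r:=\min\{J,m\}$.

A *model* $\sigma$ consists of a finite horizon $T$ and continuous maps $\sigma_t:(\mathbb R^J)^t\to\mathbb R^{J\times m}$, $t=0,\dots,T-1$. Prices evolve by

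$$\Delta Z_{t+1}=\sigma_t(H_t)\,\xi_{t+1},\qquad H_t:=(\Delta Z_1,\dots,\Delta Z_t).$$

No rank condition is imposed. The model $\kappa\sigma$ is obtained by replacing each $\sigma_t$ with $\kappa\sigma_t$ in this recursion. A *claim* pays $g(H_T)$, where $g:(\mathbb R^J)^T\to\mathbb R$ is continuous.

Prices are bounded, and they can be made positive by the choice of $Z_0$. Since $P$ is itself a martingale measure, all the no free lunch conditions of [7] hold.

The writer's pricing problem is

$$\text{Minimize } w\quad\text{subject to}\quad w+\sum_{t=0}^{T-1}\theta_t\cdot\Delta Z_{t+1}\ge g(H_T)\quad P\text{-a.s.},\tag{$\mathcal P$}$$

where $\theta_t$ is $\mathcal F_t$-measurable. A feasible pair $(w,\theta)$ is a *hedge*, and its wealth is $W_t:=w+\sum_{u<t}\theta_u\cdot\Delta Z_{u+1}$. Write $\pi(\sigma,g)$ for the value of $\mathcal P$, and $\bar\pi(\sigma,g)\ge\pi(\sigma,g)$ for the value when $\theta$ must be essentially bounded. The latter problem is $\mathcal P_{wp}$ of [7], with the numeraire holdings eliminated.

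**Theorem 2.1** ([3, Chapter 7]; [7, Theorems 4.4 and 7.3]). *The fair price $\pi(\sigma,g)$ is the supremum of $E_Q\{g(H_T)\}$ over countably additive equivalent martingale measures. The finitely additive price $\bar\pi(\sigma,g)$ is the maximum of $E_Q\{g(H_T)\}$ over finitely additive probabilities $Q\ll P$ satisfying $E_Q\{\theta_t\cdot\Delta Z_{t+1}\}=0$ for all $t$ and all bounded $\mathcal F_t$-measurable $\theta_t$.*

Our proofs work with hedges. The *Bellman functions* are $V_T:=g$ and

$$V_t(h):=\inf_{\theta\in\mathbb R^J}\ \sup_{x\in S}\ \{V_{t+1}(h,\sigma_t(h)x)-\theta\cdot\sigma_t(h)x\}.\tag{1}$$

Given finite position limits $K=(K_0,\dots,K_{T-1})$, define $U_t=U_t^K$ by the same recursion with $|\theta|\le K_t$. By compactness each $U_t$ is continuous, and $V_t\le U_t$. If $\sigma$ and $g$ are locally Lipschitz, so is each $U_t$.

**Lemma 2.2.** *Let $f$ be continuous, let $W$ and $\theta$ be $\mathcal F_t$-measurable, and suppose $W+\theta\cdot\Delta Z_{t+1}\ge f(H_{t+1})$ almost surely. Then, almost surely,*

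$$W+\theta\cdot\sigma_t(H_t)x\ge f(H_t,\sigma_t(H_t)x)\quad\text{for all }x\in S.$$

**Proof.** By independence and Fubini's theorem, the set of $x$ satisfying the inequality almost surely has full measure under the law of $\xi$. That set is closed, so it contains $S$. □

A *martingale tree* assigns to each history $h$ that it reaches at time $t$ a finitely supported probability $\mu_h$ on $S$ with $\sigma_t(h)\int x\,d\mu_h=0$. It moves to $(h,\sigma_t(h)x)$, where $x$ has law $\mu_h$. Its paths may have $P$-probability zero.

**Proposition 2.3.** *Each $U_0^K$ is the initial capital of a bounded hedge, and $\bar\pi(\sigma,g)=\inf_KU_0^K\ge V_0$. Moreover, $V_0$ is at least the expected payoff on any martingale tree.*

**Proof.** Choose Borel minimizers $\theta_t(h)$ in the recursion for $U$, cf. [11, Theorem 14.37]. Starting from $U_0$, the strategy $\theta_t(H_t)$ keeps $W_t\ge U_t(H_t)$, so it is a hedge. Conversely, every hedge with $|\theta_t|\le K_t$ satisfies $W_t\ge U_t(H_t)$, by Lemma 2.2 and backward induction.

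For the last assertion, average the expression in (1) over $\mu_h$. The term in $\theta$ vanishes, leaving $V_t(h)\ge\int V_{t+1}(h,\sigma_t(h)x)\,d\mu_h$. Iterate this inequality. □

## 3. Projections and Recentering

We need two classical results. See [9] for a modern account of the first.

**Theorem 3.1** [1]. *In a real normed space of dimension $d\ge2$, every hyperplane through the origin is the range of a linear projection of norm at most $2-2/d$.*

**Theorem 3.2** [6]. *If every plane through the origin in a three-dimensional real normed space is the range of a linear projection of norm one, then the norm comes from an inner product.*

In this section $C$ is a compact convex set in a Euclidean space, with $0$ in its relative interior. We write $\partial C$ for its relative boundary.

**Definition 3.3.** *The markup constant $\kappa(C)$ is the least $\kappa\ge1$ with the following property. For each nonzero $v\in\operatorname{span}C$ there is a linear functional $\varphi$ on $\operatorname{span}C$ such that*

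$$\varphi(v)=1,\qquad y-\varphi(y)^+v\in\kappa C\quad\text{for all }y\in C.\tag{2}$$

*We put $\kappa_J(B):=\sup\{\kappa(AB)\mid A\in\mathbb R^{J\times m}\}$.*

The constant $\kappa(C)$ is invariant under linear isomorphisms. If $\mathcal E\subset C\subset R\mathcal E$ for a centered ellipsoid $\mathcal E$, then orthogonal projections for the inner product of $\mathcal E$ give (2) with $\kappa=R$. Such inclusions pass to linear images, so $\kappa_J(B)$ is finite.

A least $\kappa$ exists. Indeed, for fixed $v$ and bounded $\kappa$, (2) bounds $\varphi$ from above on a neighborhood of $0$ in $\operatorname{span}C$. The functionals therefore form a bounded set, and we may pass to a limit.

**Lemma 3.4** (recentering). *Let $\kappa\ge\kappa(C)$, and let $Y$ be a random vector with finitely many values, all in $C$, and with mean $b$. After enlarging the probability space, there is a finitely valued $c\ge0$ with $E\{c\}=1$ such that $Y':=Y-cb$ always either equals $Y$ or lies in $\partial(\kappa C)$. In particular,*

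$$Y'\in\kappa C,\qquad E\{Y'\}=0,\qquad E\{|Y-Y'|\}=|b|.$$

**Proof.** If $b=0$, take $c=1$. Otherwise take $\varphi$ from (2) with $v=b$, and put

$$\rho(y):=\max\{s\ge0\mid y-sb\in\kappa C\},\qquad y\in C.$$

Then $y-\rho(y)b\in\partial(\kappa C)$ and $\rho(y)\ge\varphi(y)$. Hence $E\{\rho(Y)\}\ge\varphi(b)=1$. Let $I\in\{0,1\}$ be independent of $Y$ with mean $1/E\{\rho(Y)\}$, and take $c:=I\rho(Y)$. □

**Theorem 3.5.** *If $B=-B$ and $r\ge2$, then $\kappa_J(B)\le2-2/r$. In general, $\kappa_J(B)=1$ if and only if one of the following holds:*

(i) *$r=1$;*

(ii) *$r=2$ and $B=-B$;*

(iii) *$r\ge3$ and $B$ is an ellipsoid centered at the origin.*

**Proof.** If $\dim C\le1$, the point in (2) is $y$ or $0$, so $\kappa(C)=1$. We saw above that $\kappa(C)=1$ for a centered ellipsoid.

Suppose $C=-C$ has dimension $d\ge2$, and regard it as the unit ball of its span. By symmetry, (2) says that the projection $y\mapsto y-\varphi(y)v$ has norm at most $\kappa$. Its adjoint projects the dual space onto the hyperplane annihilating $v$, and every projection onto that hyperplane arises this way. Theorem 3.1 gives $\kappa(C)\le2-2/d$. Since $\dim AB\le r$, this proves the stated bound and the sufficiency of (i)–(iii). Theorem 3.2 shows in addition that a symmetric $C$ of dimension three with $\kappa(C)=1$ is an ellipsoid.

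Next we show that $\kappa(C)=1$ forces $C=-C$ when $d=\dim C\ge2$; compare the theorem on concurrent diameters in [4]. Identify $\operatorname{span}C$ with $\mathbb R^d$, and let $h_C$ be the support function. For almost every $p\neq 0$ it is differentiable at both $p$ and $-p$. Then $\nabla h_C(p)$ and $\nabla h_C(-p)$ are the unique maximizer and minimizer of $p\cdot y$ on $C$.

Let $Y$ take these two values with probabilities proportional to $h_C(-p)$ and $h_C(p)$. Its mean $b$ satisfies $p\cdot b=0$. Lemma 3.4 supplies a centered $Y'\in C$ with $p\cdot Y'=p\cdot Y$. By uniqueness $Y'=Y$, so $b=0$. That is,

$$\frac{\nabla h_C(p)}{h_C(p)}+\frac{(\nabla h_C)(-p)}{h_C(-p)}=0.$$

Thus the locally Lipschitz function $\log h_C(p)-\log h_C(-p)$ has zero gradient almost everywhere on the connected set $\mathbb R^d\setminus\{0\}$. It is constant and odd, hence zero. Therefore $C=-C$.

Finally, let $\kappa_J(B)=1$. If $r\ge2$, every two-dimensional orthogonal projection of $B$ is symmetric, so $h_B$ is even and $B=-B$. If $r\ge3$, every three-dimensional projection is a centered ellipsoid. The norm $h_B$ then satisfies the parallelogram law, and $B$ is a centered ellipsoid. □

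## 4. Recentering Applied to the Writer's Problem

We first bound the position in a single period. The opening step is the familiar duality between a position limit and a penalty on the drift, used for example in [10].

**Lemma 4.1.** *Let $D\subset\mathbb R^J$ be compact, with $0$ in the relative interior of $C:=\operatorname{conv}D$. Let $\kappa\ge\kappa(C)$ and $D'\supset D\cup\partial(\kappa C)$. Suppose $f$ is continuous on $D'$, that $\varepsilon,K\ge0$, and that for all $y,y'\in D'$,*

$$|f(y)-f(y')|\le\varepsilon+K|y-y'|,\qquad f(y)\le w+\theta\cdot y.$$

*Then some $\theta'$ with $|\theta'|\le K$ satisfies $f(y)\le w+\varepsilon+\theta'\cdot y$ on $D$.*

**Proof.** Let $\Gamma:=\operatorname{conv}\{(y,f(y))\mid y\in D\}$, a compact convex set. By the minimax theorem,

$$\min_{|\theta'|\le K}\ \max_{y\in D}\{f(y)-\theta'\cdot y\}=\max_{(b,a)\in\Gamma}\{a-K|b|\}.$$

Each $(b,a)\in\Gamma$ equals $(E\{Y\},E\{f(Y)\})$ for some finitely valued $Y\in D$. The vector $Y'$ of Lemma 3.4 lies in $D'$ and is centered. Hence

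$$a\le E\{f(Y')\}+\varepsilon+K|b|\le w+\varepsilon+K|b|.\qquad\square$$

For example, on a centered ellipsoid of any eccentricity, a $K$-Lipschitz payoff has a cheapest hedge of size at most $K$. This uniformity lets us pass through degenerate volatilities.

**Theorem 4.2.** *Let $\kappa\ge\kappa_J(B)$. Suppose that $S$ is convex, or else that $\kappa=1$ and either $r=1$ or $B$ is an ellipsoid. Then for every model and claim,*

$$\bar\pi(\sigma,g)\le\pi(\kappa\sigma,g).$$

*If $\sigma$ and $g$ are locally Lipschitz, the model $\sigma$ has a bounded hedge with initial capital $\pi(\kappa\sigma,g)$. If $\kappa=1$, the Bellman functions of every model and claim are continuous.*

**Proof.** For every matrix $A\in\mathbb R^{J\times m}$,

$$\kappa AS\supset AS\cup\partial(\kappa AB).\tag{3}$$

This is clear when $S=B$. In the other cases each point of $\partial(AB)$ is an extreme point of $AB=\operatorname{conv}(AS)$, so it belongs to $AS$.

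Choose closed balls $\mathcal H_t\subset(\mathbb R^J)^t$ about the origin such that $(h,y)\in\mathcal H_{t+1}$ whenever $h\in\mathcal H_t$ and $y\in\kappa\sigma_t(h)B$. Their radii can be taken arbitrarily large. The histories of the model $\kappa\sigma$ stay in these balls.

Fix $\varepsilon>0$. We choose position limits for the model $\sigma$ backward in time. Once $U_{t+1}$ is defined, uniform continuity and boundedness give a finite $K_t$ such that

$$|U_{t+1}(k)-U_{t+1}(k')|\le\varepsilon+K_t|k-k'|\qquad\text{for }k,k'\in\mathcal H_{t+1}.$$

This $K_t$ defines $U_t$. For $h\in\mathcal H_t$, (3) lets us apply Lemma 4.1 with $D=\sigma_t(h)S$, $D'=\kappa D$ and $f=U_{t+1}(h,\cdot)$. We obtain

$$U_t(h)\le\varepsilon+\inf_{\theta\in\mathbb R^J}\max_{x\in S}\{U_{t+1}(h,\kappa\sigma_t(h)x)-\theta\cdot\kappa\sigma_t(h)x\}.\tag{4}$$

Take any hedge in the model $\kappa\sigma$, bounded or not. By (4), Lemma 2.2 and backward induction, its wealth satisfies $W_t\ge U_t(H_t)-(T-t)\varepsilon$ along the histories of that model. Proposition 2.3 now gives

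$$\bar\pi(\sigma,g)\le U_0\le\pi(\kappa\sigma,g)+T\varepsilon.$$

Letting $\varepsilon\searrow0$ proves the inequality.

For locally Lipschitz data the construction works with $\varepsilon=0$, and Proposition 2.3 supplies the bounded hedge.

If $\kappa=1$, then (1) and (4) give $U_t-(T-t)\varepsilon\le V_t\le U_t$ on $\mathcal H_t$. So $V_t$ is a locally uniform limit of continuous functions. □

## 5. Constraints Lost in the Limit

We now show that no smaller markup suffices. The first step is a one-period claim whose cheap hedge uses an asset on which the claim does not depend.

**Lemma 5.1.** *Let $1\le\kappa<\kappa_J(B)$. There exist an integer $d$ with $2\le d\le J$, linear maps $q:\mathbb R^m\to\mathbb R^{d-1}$ and $s:\mathbb R^m\to\mathbb R$, and a polynomial $f$ on $\mathbb R^{d-1}$, with these properties.*

(a) *Some finitely supported probability $\mu$ on $S$ has $\int qx\,d\mu=0$ and $f(qx)=1$ on its support.*

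(b) *For some $\gamma\in(0,1)$ and $\eta\in\mathbb R^d$,*

$$0\le f(qx)\le\min\{1,\ \gamma+\eta\cdot(qx,s(x))\}\qquad\text{for all }x\in\kappa B.$$

**Proof.** Choose $A$ with $\kappa(AB)>\kappa$. Its rank $d$ is at least two, and there is a nonzero $v$ in its range for which no $\varphi$ satisfies (2) with $C=AB$. Choose coordinates on the range in which $v=(0,\dots,0,1)$, and write $Ax=(qx,s(x))$. On $qB$ define the bounded convex function

$$\ell(y):=\min\{s(x)\mid x\in\kappa B,\ qx=y\}.$$

No linear function $a\cdot y$ dominates $\ell$ on $qS$. If one did, it would dominate $\ell$ on $qB$ by convexity. For $(y,z)\in AB$ with $z>a\cdot y$, the point $(y,a\cdot y)$ would then lie between $(y,\ell(y))$ and $(y,z)$, hence in $\kappa AB$. So $\varphi(y,z)=z-a\cdot y$ would satisfy (2).

Consequently the least concave function on $qB$ dominating $\ell|_{qS}$ is positive at $0$. Otherwise its supergradient at this interior point would give such an $a$. There are therefore finitely many $y_i\in qS$ and probability weights $\lambda_i$ with

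$$\sum_i\lambda_iy_i=0,\qquad\beta:=\sum_i\lambda_i\ell(y_i)>0.$$

Maximize the last sum over weights with $\sum_i\lambda_iy_i=0$, take a vertex solution, and discard points of weight zero. We may thus assume that the $y_i$ are affinely independent. Give mass $\lambda_i$ to a point of $S\cap q^{-1}(y_i)$ to define $\mu$, and put

$$f(y):=1-c\prod_i|y-y_i|^2,$$

with $c>0$ so small that $f\ge0$ on $\kappa qB$. Then (a) holds and $f\le1$.

By affine independence, some affine function agrees with $\ell$ at all the $y_i$. Its value at $0$ is $\beta$, so it has the form $\beta+a\cdot y$. Put $\psi(x):=s(x)-a\cdot qx$. If $x\in\kappa B$ and $qx$ is one of the $y_i$, then $\psi(x)\ge\beta$. Hence the maximum of $f(qx)$ on the compact set $\{x\in\kappa B\mid\psi(x)\le\beta/2\}$ is less than one. For sufficiently small $\alpha>0$ it follows that

$$f(qx)\le1+\alpha(\psi(x)-\beta/2)\qquad\text{on all of }\kappa B.$$

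This is (b), with $\gamma=1-\alpha\beta/2$. □

We give the extra asset a volatility that is almost surely nonzero but vanishes on a martingale tree.

**Theorem 5.2.** *Let $1\le\kappa<\kappa_J(B)$. There is a $\gamma<1$ such that, for every $n\ge1$, some model with horizon $n+1$ and polynomial volatility has a polynomial claim $G$ with $0\le G\le1$ almost surely and*

$$\bar\pi(\sigma,G)=1,\qquad\pi(\kappa\sigma,G)\le\gamma^n.$$

*When $\kappa=n=1$, the Bellman function $V_1$ is discontinuous.*

**Proof.** Take the objects of Lemma 5.1. Since $\xi_1\ne\xi_2$ almost surely, Fubini's theorem gives $P(p\cdot\xi_1=p\cdot\xi_2)=0$ for almost every $p\in\mathbb R^m$. Fix such a $p$, scaled so that $|p\cdot x|\le1/2$ on $B$. Then $p\cdot\xi$ has no atoms.

Let $a_-<0<a_+$ be the extreme values of $p\cdot x$ on $S$. Let $\nu$ be a two-point probability on $S$ under which $p\cdot x$ takes these values and has mean zero. Put $\tau(z):=(z-a_-)(z-a_+)$.

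For any $\delta>0$, define the model and claim by

$$\begin{aligned}
\Delta Z_1&=(p\cdot\xi_1,0,\dots,0),\\
\Delta Z_t&=\big(q\xi_t,\ \delta\,\tau(\Delta Z_1^1)\,s(\xi_t),\ 0,\dots,0\big),\qquad t=2,\dots,n+1,\\
G&=\prod_{t=2}^{n+1}f(\Delta Z_t^1,\dots,\Delta Z_t^{d-1}).
\end{aligned}$$

Use $\nu$ in the first period and $\mu$ afterward. Along these paths $\tau(\Delta Z_1^1)=0$, so asset $d$ is constant and we have a martingale tree. On it $G=1$. Since $0\le G\le1$ almost surely, Proposition 2.3 gives $\bar\pi(\sigma,G)=1$.

In the model $\kappa\sigma$, we have $\tau(\Delta Z_1^1)\ne0$ almost surely. For $t\ge2$, the quantity $X_t:=\kappa\,\eta\cdot(q\xi_t,s(\xi_t))$ is therefore the gain on the $\mathcal F_1$-measurable position

$$\Big(\eta_1,\dots,\eta_{d-1},\ \frac{\eta_d}{\delta\,\tau(\Delta Z_1^1)},\ 0,\dots,0\Big).$$

Set $W_0=W_1=\gamma^n$ and $W_t:=\gamma^{n+1-t}\prod_{u=2}^t(\gamma+X_u)$. Then $W_t-W_{t-1}=\gamma^{-1}W_{t-1}X_t$, so $W$ is a wealth process. Lemma 5.1(b) gives $W_{n+1}\ge G$, and hence $\pi(\kappa\sigma,G)\le\gamma^n$.

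For $\kappa=n=1$, the same two arguments give $V_1(h)\ge1$ where $\tau(h^1)=0$, and $V_1(h)\le\gamma$ elsewhere. □

A call on a positive stock of price one always costs between 0 and 1. The two prices can lie at opposite ends of this range.

**Theorem 5.3.** *Suppose $\kappa_J(B)>1$, and let $0<\varepsilon<1$. There is a model with polynomial volatility and positive prices, and an asset $d$ with $Z_0^d=1$, such that the call $g=(Z_T^d-1)^+$ satisfies*

$$\pi(\sigma,g)<\varepsilon,\qquad\bar\pi(\sigma,g)>1-\varepsilon.$$

**Proof.** Use the preceding construction with $\kappa=1$ and $Z_0^d=1$, and start the other assets high enough to stay positive. By strict concavity, $\rho:=\int\sqrt{1+p\cdot x}\,d\nu<1$. Choose $N$ with $\rho^N<\varepsilon$, and then $n$ with $2^{N+1}\gamma^n<\varepsilon/2$. Finally choose $\delta$ so small that $|Z_t^d-1|\le\varepsilon/2$ for $t\le n+1$.

Append $N$ periods in which only asset $d$ moves, according to

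$$\Delta Z_t^d=Z_{t-1}^d\,G\ p\cdot\xi_t.$$

The volatility is still polynomial, and the price stays positive. Since $(1+G)^N\le1+2^NG$ for $0\le G\le1$,

$$g\le(1+\varepsilon/2)(1+2^NG)-1\le\varepsilon/2+2^{N+1}G.$$

Thus $\pi(\sigma,g)\le\varepsilon/2+2^{N+1}\gamma^n<\varepsilon$.

Extend the martingale tree by using $\nu$ in the new periods. On this tree $Z_{n+1}^d=G=1$, so $Z_T^d$ is a product of $N$ independent factors $1+p\cdot x$ of mean one. With expectations taken on the tree,

$$E\{g\}=1-E\{\min(Z_T^d,1)\}\ge1-E\Big\{\sqrt{Z_T^d}\Big\}=1-\rho^N>1-\varepsilon.$$

Proposition 2.3 completes the proof. □

**Example 5.4** (independent uniform factors). Let $m=J\ge2$, and let $\xi$ be uniform on $[-1,1]^J$. Write $\bar x$ for the average of the coordinates of $x$, $e_j$ for the unit vectors, and $\mathbf 1:=(1,\dots,1)$. Consider

$$\Delta Z_1=\xi_1,\qquad\Delta Z_2=\xi_2-(1-z)\bar\xi_2\mathbf 1,\qquad z:=\Delta Z_1^1.$$

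The claim $g=\max_j(-\Delta Z_2^j)$ pays the largest second-period loss among the assets.

In the model $\kappa\sigma$ we have $z\ne0$ almost surely. Holding $(1-z)/(Jz)$ units of every asset in the second period gains $\kappa(1-z)\bar\xi_2$, which is at least $g-\kappa$. Conversely, the innovations $\pm(e_1-e_2)$ give opposite price increments, and both give payoff $\kappa$. Lemma 2.2 then forces $W_1\ge\kappa$, so $w=E\{W_1\}\ge\kappa$. Hence $\pi(\kappa\sigma,g)=\kappa$.

In the model $\sigma$, take the first innovation to be $0$ and the second to be uniform on the vertices $\mathbf 1-2e_j$. The resulting increments $(2/J)\mathbf 1-2e_j$ have mean zero, and each pays $2-2/J$. Proposition 2.3 and Theorems 4.2 and 3.5 give

$$2-2/J\le\bar\pi(\sigma,g)\le\kappa_J(B)\le2-2/J.$$

Therefore

$$\pi(\sigma,g)=1,\qquad\bar\pi(\sigma,g)=\kappa_J(B)=2-2/J.$$

The same calculations show that $V_1=1$ for $z\ne0$, while $V_1\ge2-2/J$ at $z=0$. For $J\ge3$ this is a discontinuity, although the sets of possible increments are compact, convex, symmetric and Lipschitz in the history.

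## 6. The Pricing Theorems

We can now combine the upper and lower bounds. The standing assumptions of Section 2 remain in force.

**Theorem 6.1.** *Suppose $J\ge3$ and $m\ge3$. The following are equivalent.*

(a) *The convex hull of the support of $\xi$ is an ellipsoid centered at the origin.*

(b) *For every model and claim, the maximum over finitely additive martingale measures equals the fair price.*

(c) *For every locally Lipschitz model and claim, some bounded hedge has the fair price as its initial capital.*

(d) *For every model and claim, the Bellman functions are continuous.*

*If (a) fails, then (b)–(d) already fail for $T=2$ and polynomial data, and the conclusion of Theorem 5.3 holds.*

*In lower dimensions, (b)–(d) always hold when $r=1$. When $r=2$, each of them implies $B=-B$, and the converse holds if $S$ is convex.*

**Proof.** Theorem 3.5 identifies the geometric condition in each dimension with $\kappa_J(B)=1$. When it holds, Theorem 4.2 with $\kappa=1$ and Theorem 2.1 give (b)–(d); convexity of $S$ is used only for $r=2$. When it fails, apply Theorem 5.2 with $\kappa=n=1$, and Theorem 5.3. □

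**Theorem 6.2.** *Suppose $S$ is convex, and let $\kappa\ge1$. Then*

$$\bar\pi(\sigma,g)\le\pi(\kappa\sigma,g)\quad\text{for every model and claim}$$

*if and only if $\kappa\ge\kappa_J(B)$. If $S=-S$ and $J\ge2$, the factor $2-2/J$ suffices. For $\xi$ uniform on $[-1,1]^J$, no smaller factor does.*

**Proof.** The equivalence follows from Theorems 4.2 and 5.2. The remaining assertions follow from Theorem 3.5 and Example 5.4. □

These theorems also concern a writer who has no position limits but pays small transaction costs. Let $\pi_\lambda(\sigma,g)$ be the value of $\mathcal P$, over all adapted strategies, when the cost $\lambda\sum_jZ_t^j|\theta_t^j-\theta_{t-1}^j|$ is deducted at each date $t<T$, with $\theta_{-1}=0$.

**Proposition 6.3.** *If prices are bounded below by a positive constant, then $\lim_{\lambda\searrow0}\pi_\lambda(\sigma,g)=\bar\pi(\sigma,g)$.*

**Proof.** The costs of a fixed bounded hedge tend to zero uniformly, so $\limsup\pi_\lambda\le\bar\pi$.

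Conversely, take a hedge with costs $\lambda>0$, and let $W_t$ be its wealth after trading at $t$. Choose a constant $c$ with $g(H_T)\ge-c$. If $W_{t+1}\ge-c$, then $W_t+\theta_t\cdot\Delta Z_{t+1}\ge-c$. Lemma 2.2 and $0\in B$ give $W_t\ge-c$, so this bound holds at every date.

The cost paid at $t$ is therefore at most $c+w+\sum_{u<t}\theta_u\cdot\Delta Z_{u+1}$. By forward induction every $\theta_t$ is bounded. The strategy remains a hedge when costs are removed, so $\pi_\lambda\ge\bar\pi$. □

Thus, with at least three assets and factors, the ellipsoid condition also characterizes the noise laws for which superhedging prices are continuous at zero transaction costs in all such models.

King and Korf suggest interpreting singular multipliers as prices of constraints induced by the future. In Example 5.4 with $J\ge3$, the almost sure constraint induced at time 1 is $W_1\ge1$. Any capital strictly between $1$ and $2-2/J$ meets it with a uniform margin, yet admits no bounded hedge. The singular part of a pricing measure can therefore also charge for the absence of a uniform bound on future positions.

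Our results classify noise laws, and a particular model with nonelliptical noise may still have equal prices. We have not classified symmetric nonconvex supports when $r=2$, or more generally nonconvex supports with symmetric hull in that case. The positive results make no assertion about discontinuous volatilities or payoffs.
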